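\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tm}{\mathrm{time}}
\newcommand{\fl}[1]{\lfloor #1 \rfloor}

\title{The Optimal Overhead of Turing-Universal Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{Turing-universal learner} \citep{nakkiran} keeps up with the scaling law of every time-bounded learning algorithm, on every distribution, by running all short programs.
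To keep up with a $K$-bit algorithm in this way takes about $2^K$ times more compute.
If only polylogarithmic slowdown is allowed, it takes a transient phase that is doubly exponential in $K$.

We show that these costs are inherent, under cryptographic assumptions.
Unconditionally, there is an exponent $\sigma\in[0,1]$ such that the least asymptotic overhead of matching all $K$-bit learners is $2^{(\sigma+o(1))K}$.
If $\sigma>0$, the overheads of every learner obey a Kraft inequality, already on one fixed distribution.
If some one-way function takes time $2^{\gamma K}$ to invert, with $\gamma>0$, then $\sigma\geq\gamma$ and the doubly exponential transient phase is unavoidable.
For $\gamma=1$ the answer is exact: for computable nondecreasing $c_k$, one learner can match the $k$-th program with overhead $\cO(c_k)$, for all $k$, if and only if $\sum_k 1/c_k<\infty$.

The proofs show that a large enough constant-factor saving over universal search, however late it sets in, amplifies to an exponential saving at explicit sample sizes.
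The same argument shows that Levin's original search has optimal constants for SAT, under the Strong Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

The \emph{learning curve} $G_A(n)$ of an algorithm $A$ on a distribution is its expected test error after training on $n$ samples.
\citet{nakkiran} showed that one algorithm attains every power law $G_A(n)=\cO(n^{-\alpha})$ with $\alpha<1/2$ that any algorithm attains within a given time bound.
This Turing-universal learner runs the first $\log n$ programs and picks one on a holdout set.
It reaches the $k$-th program only when $n\approx\exp(k)$, which is doubly exponential in the length of that program.
Since optimal rates come so cheaply, Nakkiran closes by asking how else progress in learning should be measured.

Two measures suggest themselves.
One is the length of the transient phase.
The other, common in practice \citep{hernandez}, is the \emph{compute multiplier}.
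Fix the time bound $T(n)=n^2$.
If $G_A$ is nonincreasing, we say that $U$ matches $A$ with multiplier $c$ when
\begin{align}
\label{eqn:intro}
G_U(n)\leq G_A(n/\sqrt{c})+\cO(n^{-0.49}).
\end{align}
That is, $U$ does as well as $A$ if it gets $c$ times the compute.
The hidden constant may depend on the distribution, so this is a purely asymptotic requirement.
Universal search matches the first $m$ programs with multiplier $\cO(m)$.

Could a better universal learner make these two measures trivial as well?
The usual hardness arguments do not exclude this.
A distribution built from a $K$-bit secret can be solved by brute force once $n\gg 2^K$.
Such arguments thus give only a singly exponential transient phase, and say nothing about Equation~\eqref{eqn:intro}.
Moreover, a universal learner knows the source code of its competitors and has unlimited time to study it.
In a related setting, \citet{hutter} uses this freedom to reduce Levin's factor $2^K$ to $5$.

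We give the following answers.
\begin{enumerate}
\item \textbf{Universal learning has an exponent} (Theorem~\ref{thm:exponent}, unconditional).
The best multiplier for matching the first $m$ programs is $m^{\sigma+o(1)}$, for a constant $\sigma\in[0,1]$.
If $\sigma>0$, there are a constant $C$, a distribution $\cD^*$, and programs $I_j$ of length $\log j+\cO(1)$, such that the multipliers $c_j$ of \emph{any} learner against these programs on $\cD^*$ satisfy
\begin{align}
\label{eqn:kraft}
\sum_j (Cc_j)^{-1/\sigma}\leq 1.
\end{align}
Although $\sigma$ is defined asymptotically, it controls learning at finite sample sizes: every class of $2^K$ efficiently computable hypotheses is agnostically learnable in time $2^{(\sigma+\epsilon)K}$, up to polynomial factors.

\item \textbf{Universal search is optimal} (Theorem~\ref{thm:crypto}).
If some one-way function on $K$ bits takes time $2^{\gamma K}$ to invert, then $\sigma\geq\gamma$.
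If some function requires brute force ($\gamma=1$), then \eqref{eqn:kraft} is Kraft's inequality and it characterizes the achievable multipliers.
For example, the $k$-th program can then be matched with multiplier $\cO(k\log^2k)$, but not $\cO(k\log k)$.

\item \textbf{The transient phase is doubly exponential} (Theorem~\ref{thm:transient}).
If $\gamma>0$, every learner with polylogarithmic slowdown needs $\exp(k^{\Omega(1)})$ samples to catch up with the first $k$ programs.
This holds even for competitors that satisfy $G(n)\leq n^{-\alpha}$ from the first sample on.

\item \textbf{Levin's constants are optimal for SAT} (Theorem~\ref{thm:sat}).
Under the Strong Exponential Time Hypothesis, the slowdowns of any SAT solver obey Kraft's inequality, even if arbitrary additive polynomials are allowed.
\end{enumerate}

\paragraph{Proof Overview.}
The competitor $I_j$ is a \emph{loader}: it looks for a program $p$ in its training set and runs $p$ with argument $j$.
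Suppose that, for one constant $r$, some learner $U$ matches $I_1,\dots,I_r$ with a multiplier $c$ much smaller than $r$.
\begin{itemize}
\item By the Baire category theorem, the hidden constant in Equation~\eqref{eqn:intro} is uniform on some ball of distributions.
Any distribution can be moved into this ball by diluting it with samples from the center.
So the asymptotic guarantee yields a finite-sample one.
\item Take $r^d$ learners and place them at the leaves of an $r$-ary tree.
To the data, add copies of the following program: ``on argument $j$, apply this same construction to the $j$-th subtree.''
Now run $U$ once.
\item One of the loaders descends into the subtree that holds the best learner, and $U$ must keep up with that loader.
By induction, $U$ keeps up with all $r^d$ learners with multiplier $\cO(c)^d$.
\end{itemize}
As with matrix multiplication, a saving at one finite size becomes a saving in the exponent.
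Unequal multipliers give an unbalanced tree, and hence Equation~\eqref{eqn:kraft}.
To bound $\sigma$ from below, we turn a one-way function into a hard hypothesis class with no loss in the exponent.

\paragraph{Remarks on Real Machines.}
Suppose we have a million training scripts, and want a system that is competitive with the best of them on every task.
Running them all costs a factor of a million.
The system could instead read the scripts, share work between them, or extrapolate from small pilot runs.
If $\sigma=1$, then in the worst case all such techniques together save at most a fixed constant factor, and this remains so at arbitrarily large scale.
The constant depends only on the cost of running an interpreter, and not on the number of scripts.

\paragraph{Limitations.}
We do not prove $\sigma>0$ unconditionally.
The loaders are artificial, and our bounds need not apply to restricted families of algorithms.
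The distribution $\cD^*$ is not explicit, its learning curves need not be power laws, and a learner is only shown to fall behind on it at infinitely many sample sizes.
Our result about power laws is Theorem~\ref{thm:transient}.
Finally, we fix a classical machine model, the time bound $n^2$, and the tolerance in Equation~\eqref{eqn:intro}.
Unless $\gamma=1$, the value of $\sigma$ could depend on these choices.

\paragraph{Remarks on No-Free-Lunch.}
Nakkiran's learner escapes the No-Free-Lunch theorems because the distribution is fixed before $n$ grows, and because its competitors are computable.
Equation~\eqref{eqn:kraft} is a No-Free-Lunch theorem that grants both points.
The distribution $\cD^*$ is even fixed before the learner.
If $\sigma>0$, then for every learner and every $c$, some program of $(\log c)/\sigma+\cO(1)$ bits beats it on $\cD^*$ infinitely often with $c$ times less compute.

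\paragraph{Related Works.}
Universal search is due to \citet{levin}.
It was applied to learning by \citet{goldreich-ron} and \citet{nakkiran}, and realized by a neural architecture in \citet{goel}.
These works give upper bounds.
\citet{hutter} removes the large multiplier against algorithms that are provably correct and have provable, quickly computable time bounds.
\citet{achille} study how past data can shorten the description of a solver, and so reduce its multiplier.
We do not know of earlier lower bounds on asymptotic multipliers that hold for arbitrary universal learners.
The theory of universal rates \citep{bousquet,hanneke-moran} also fixes the distribution first, but does not bound computation.

The closest work in technique is on self-improvement for Circuit-SAT.
\citet{paturi} amplify a nontrivial success probability by applying an algorithm to itself.
\citet{williams} shows that beating exhaustive search on large circuits implies beating it on small ones.
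Our recursion is an instance of that idea.
The additional difficulties here are that our hypothesis is a comparison between algorithms, that it holds only up to statistical error, and that it starts at a sample size depending arbitrarily on the distribution.
Our use of Baire category parallels the uniform boundedness principle and the locking sequences of \citet{blum}.

Hardness of learning from pseudorandom functions goes back to \citet{valiant} and \citet{ggm}.
Generic constructions from one-way functions lengthen the key \citep{hill,hhr}, which would destroy the exponent.
We avoid this by moving most of the key material into the examples.

\section{Formal Statements}

\subsection{Definitions}

\paragraph{Machines.}
Logarithms are to base $2$.
Programs are binary strings, and $M_1,M_2,\dots$ lists them in order of length.
Since constant factors matter, we run them on a pointer machine \citep{schonhage} with fair coins.
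We use only the following standard properties (cf.\ \citealp{jones}).
\begin{itemize}
\item An interpreter can run a program $p$ under a clock, with $\cO(|p|^2)$ start-up steps and $\cO(1)$ steps per simulated step. It can pause, resume and undo steps at the same rate.
\item Inputs are read-only linked lists, so adding or removing a $b$-bit prefix costs $\cO(b)$ steps.
\item Hard-wiring an $\ell$-bit string into a fixed program adds $\ell+\cO(1)$ bits.
\end{itemize}

\paragraph{Learners.}
Distributions $\cD$ are over $\bits^*\times\bits$, and $\cL_\cD(f):=\Pr_{(x,y)\sim\cD}[f(x)\neq y]$.
Every program $A$ can be run as a \emph{learner at size $n$}.
It receives $n$ examples and trains for at most $n^2$ steps.
Its final state is its predictor, which has $n$ steps to label an input.\footnote{With this limit, evaluating a predictor on a holdout set costs no more than training it.}
If either clock runs out, the label is $0$.
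We write $G_{A,\cD}(n)$ for the expected loss on $n$ i.i.d.\ examples, and set $G_{A,\cD}(0):=1$.
A \emph{weighted list} is a computable sequence, finite or infinite, of learners $A_i$ and positive rationals $w_i$ with $\sum_iw_i\leq1$.

\paragraph{Multipliers.}
Fix any $\beta\in(0,1/2)$ for the rest of the paper.
A learner $U$ \emph{matches $A$ on $\cD$ with multiplier $c\geq1$} if there is a constant $q$, which may depend on $U$, $A$ and $\cD$, such that
\begin{align}
\label{eqn:match}
\forall n\geq1:\quad G_{U,\cD}(n)\leq\max_{\fl{n/\sqrt c}\leq n'\leq n}G_{A,\cD}(n')+qn^{-\beta}.
\end{align}
The maximum only matters for non-monotone curves.
Note that $U$ gets more data than $A$, as well as more time.
Let $c(m)$ be the infimum of all $c$ such that some learner matches each of $M_1,\dots,M_m$ on every distribution with multiplier $c$.
Define
\[
\sigma:=\liminf_{m\to\infty}\frac{\log c(m)}{\log m}.
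\]

\paragraph{Loaders.}
At size $n$, the learner $I_j$ scans its sample for inputs of the form $0p$ with $|p|\leq\sqrt n$.
It takes a longest one, and then trains and predicts by running the program $p$ on the same sample with argument $j$.
If there is no such input, it predicts $0$.
Since $|I_j|\leq\log j+\cO(1)$, there is an absolute integer $\kappa$ such that $I_j$ is among $M_1,\dots,M_{\kappa j}$.

\paragraph{One-way functions.}
Let $0<\gamma\leq1$.
A polynomial-time function $\phi$ is \emph{$\gamma$-hard} if the following holds for every $\gamma'<\gamma$.
Every algorithm with running time $2^{\gamma'K}$ and $\poly(K)$ bits of advice finds a preimage of $\phi(z)$, for uniform $z\in\bits^K$, with probability $K^{-\omega(1)}$.
An exponentially hard one-way function is one that is $\gamma$-hard for some $\gamma>0$.
The case $\gamma=1$ is the behavior expected of an ideal hash function.

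\subsection{Statements}

Algorithm~\ref{alg:boot} amplifies a given learner $U$.
Its parameters, which are chosen in the proof, are a finite set $J$ of loader indices, numbers $\mu,b,B,(a_j)_{j\in J}$, and a finitely supported distribution $\cD_0$ with Bayes classifier $f_0$.
Some nodes of the tree $J^*$ are \emph{marked} with learners $A_i$.
For a distribution $\cD$ and a program $p$, let
\begin{align}
\label{eqn:mix}
\cD^p:=(1-2\mu)\,\cD_0+\mu\,\delta_{(0p,\,0)}+\mu\,(1^b\cD).
\end{align}
Here $\delta$ is a point mass, and $1^b\cD$ is the law of $(1^bx,y)$ for $(x,y)\sim\cD$.
To ``give up'' is to output the constant predictor $0$.

\begin{algorithm}[ht]
\caption{Bootstrapped learner $R_v$ at a node $v\in J^*$, and the program that it plants}
\label{alg:boot}
\begin{algorithmic}[1]
\Procedure{$R_v$}{$n$ examples from $\cD$}
\State Keep only the first $\fl{\mu n}$ examples.
\State If $v$ is marked with $A_i$, \Return the predictor of $A_i$ at size $\fl{\mu n}$.
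\State Let $p$ be the code of $P_{v,n}$.
\State Draw $\fl{n/B}$ examples from $\cD^p$, spending one kept example per draw from $1^b\cD$.
\State If the kept examples run out, give up.
\State Run $U$ at size $\fl{n/B}$ on the new sample to get $f$, and \Return $x\mapsto f(1^bx)$.
\EndProcedure
\Statex
\Procedure{$P_{v,n}$}{argument $j$, a sample}
\State Let $n'\gets\fl{n/a_j}$.
\State Take the first $\fl{\mu n'}$ examples with prefix $1^b$, and remove the prefix. If there are too few, give up.
\State Pad with dummy examples, and run $R_{vj}$ at size $n'$ to get $f$.
\State \Return the predictor that maps $1^bx$ to $f(x)$, equals $f_0$ on the support of $\cD_0$, and is $0$ elsewhere.
\EndProcedure
\end{algorithmic}
\end{algorithm}

Our main lemma turns an asymptotic guarantee, for finitely many competitors on one distribution, into a finite-sample guarantee for all competitors on all distributions.

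\begin{lemma}[Bootstrapping]
\label{lem:main}
There are a distribution $\cD^*$ and an absolute constant $C_0$ with the following property.
Suppose that some learner matches $I_j$ on $\cD^*$ with multiplier $c_j$, for all $j$ in a finite set $J$, and that $s>0$ satisfies
\begin{align}
\label{eqn:violate}
\sum_{j\in J}(C_0c_j)^{-1/s}>1.
\end{align}
Then there is a constant $Q$ such that, for every weighted list $(A_i,w_i)$, there are a learner $R$ and positive integers $\Lambda_i,n_i$ with $\Lambda_i^2\leq Qw_i^{-s}$ and
\begin{align}
\label{eqn:boot}
G_{R,\cD}(n)\leq G_{A_i,\cD}(\fl{n/\Lambda_i})+Q\,(n/\Lambda_i)^{-\beta}
\qquad\text{for all $\cD$, all $i$, and all $n\geq\Lambda_in_i$.}
\end{align}
The threshold $n_i$ is polynomial in the time needed to write down the first $i$ entries of the list.
Moreover, suppose the list consists of a fixed program with each $z\in\bits^K$ hard-wired, with weights $2^{-K}$.
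Then $R$ can be written down in time $\poly(K)$, and all thresholds are $\poly(K)$.
\end{lemma}

All proofs are in Appendix~\ref{app:proofs}.

\begin{remark}
The distributions that can serve as $\cD^*$ form a comeager set in total variation distance.
In particular, every distribution is arbitrarily close to one of them.
\end{remark}

The lemma determines the achievable multipliers in terms of $\sigma$.

\begin{theorem}[The Exponent of Universal Learning]
\label{thm:exponent}
We have $0\leq\sigma\leq1$ and $c(m)=m^{\sigma+o(1)}$.
Moreover, there is an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item Let $s>\sigma$ or $s=1$.
There is a constant $Q$ such that, for every weighted list, one learner matches each $A_i$ on every distribution with multiplier $Qw_i^{-s}$.
\item Let $\sigma>0$.
If a learner matches $I_j$ on $\cD^*$ with multiplier $c_j$ for all $j$ in some set $J$, then
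\[
\sum_{j\in J}(Cc_j)^{-1/\sigma}\leq1.
\]
For every $m$, no learner matches all of $M_1,\dots,M_m$ on $\cD^*$ with a multiplier below $m^\sigma/C$.
\item Let $s>\sigma$, and let $h(z,x)\in\bits$ be computable in polynomial time.
There is an algorithm that, given $K,d,\epsilon$ and examples from any $\cD$ with inputs of length at most $d$, outputs a predictor with expected loss at most
\[
\min_{z\in\bits^K}\cL_\cD(h(z,\cdot))+\epsilon.
\]
Training and prediction take time $2^{sK}\poly(K,d,1/\epsilon)$.
\end{enumerate}
\end{theorem}

By part 3, any exponential lower bound for learning a finite class gives $\sigma>0$.
One-way functions give such a bound with the same exponent.

\begin{theorem}[Optimality of Universal Search for Learning]
\label{thm:crypto}
If a $\gamma$-hard function exists, then $\sigma\geq\gamma$.
If a $1$-hard function exists, then $c(m)=\Theta(m)$, and the following are equivalent for every computable nondecreasing sequence of integers $c_k\geq1$.
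\begin{enumerate}
\item Some learner matches each $M_k$ on every distribution with multiplier $\cO(c_k)$.
\item Some learner matches each $M_k$ on $\cD^*$ with multiplier $\cO(c_k)$.
\item $\sum_k1/c_k<\infty$.
\end{enumerate}
\end{theorem}

We now turn to the transient phase.
Fix $\alpha\in(0,1/2)$ and an integer $g\geq2$, and let $L(n):=\log^g(2n)$.
Here we allow $U$ a polylogarithmic slowdown: on $n$ examples it may train for $n^2L(n)$ steps and predict in $nL(n)$ steps.
Let $N_U(k)\leq\infty$ be the least $N$ such that, for all $\cD$ and all $i\leq k$,
\[
\forall n\geq1:\ G_{M_i,\cD}(n)\leq n^{-\alpha}
\qquad\Longrightarrow\qquad
\forall n\geq N:\ G_{U,\cD}(n)\leq L(n)\,n^{-\alpha}.
\]
The learner of \citet{nakkiran} has $N_U(k)\leq\exp(\cO(k))$.

\begin{theorem}[Transient Phase]
\label{thm:transient}
Suppose that a $\gamma$-hard function exists for some $\gamma>0$.
There is $\delta=\delta(\alpha,g,\gamma)>0$ such that every $U$ has $N_U(k)\geq\exp(k^\delta)$ for all large $k$.
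\end{theorem}

\begin{remark}
Some hardness assumption is needed, because the conclusion fails if $\sigma=0$ and $\alpha\leq\beta$.
In that case the proof of Theorem~\ref{thm:exponent} shows that Lemma~\ref{lem:main} applies for every $s>0$.
The list $(M_i,\frac1{i(i+1)})$ gives loss $\cO(k^s)\,n^{-\alpha}$ for $n\geq\poly(k)$, and hence $N_R(k)\leq\exp(\cO(k^s))$.
\end{remark}

Finally, the recursion applies to Levin's original setting, where a worst-case assumption suffices.
For a deterministic program $S$ and a satisfiable CNF formula $\varphi$, let $\tm_S(\varphi)$ be the time that $S$ takes to output a satisfying assignment, or $\infty$ if it does not.
The Strong Exponential Time Hypothesis (SETH; \citealp{seth}) implies that formulas in $K$ variables cannot be decided in time $2^{sK}\poly(|\varphi|)$ for any $s<1$.

\begin{theorem}[Optimality of Universal Search for SAT]
\label{thm:sat}
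Assume SETH.
There are a constant $C$ and programs $S_j$ of length $\log j+\cO(1)$ with the following property.
Suppose that a deterministic program $U$, numbers $c_j\geq1$, and polynomials $q_j$ satisfy
\[
\tm_U(\varphi)\leq c_j\,\tm_{S_j}(\varphi)+q_j(|\varphi|)
\]
for all satisfiable $\varphi$ and all $j$ in some set $J$.
Then $\sum_{j\in J}1/c_j\leq C$.
\end{theorem}

Conversely, Levin's search achieves multipliers $\cO(c_j)$ for every computable sequence with $\sum_j1/c_j\leq1$.

\section{Conclusions}
Optimal asymptotic rates are easy to obtain, but optimal asymptotic constants are not.
An asymptotic saving over universal search, beyond a fixed constant factor, would speed up the learning of every efficiently computable finite class by an exponential factor.
If exponentially hard one-way functions exist, a $K$-bit algorithmic idea can therefore be worth a factor $2^{\Omega(K)}$ in compute at arbitrarily large scales.
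Thus compute multipliers are a measure of progress that no universal learner makes trivial.
Our proof of this uses a generic distribution, while real data are produced by some efficient process.
\emph{Can an efficiently samplable distribution play the role of $\cD^*$?}

\appendix
\section{Proofs}
\label{app:proofs}

We use two Chernoff bounds for a binomial variable $X$.
First, $\Pr[X\leq\E X/2]\leq e^{-\E X/8}$.
Second, $\Pr[X\geq t]\leq e^{-t/3}$ whenever $t\geq4\E X$.
We also use arithmetic coding with unequal letter costs.
Intervals are closed on the left and open on the right.

\begin{fact}
\label{fact:tree}
Let $J$ be finite, and let $s>0$ and costs $e_j>1$ satisfy $\sum_{j\in J}e_j^{-1/s}>1$.
There are a constant $Q_0$ and intervals $V_v\subseteq[0,1)$ for $v\in J^*$, computable in time $\poly(|v|)$, with $V_{vj}\subseteq V_v$ and the following property.
For every interval $W\subseteq[0,1)$ of length $w>0$, there is a word $v$ such that $V_v\subseteq W$, no proper prefix of $v$ has this property, and $\prod_te_{v_t}\leq Q_0w^{-s}$.
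In particular, $|v|=\cO(\log(2/w))$.
\end{fact}
\begin{proof}
Choose positive dyadic rationals $\pi_j\leq e_j^{-1/s}$ that sum to $1$.
Let the root have interval $[0,1)$, and split each $V_v$ into the $V_{vj}$ in proportions $\pi_j$.
Descend along the intervals that contain the midpoint of $W$, and stop at the first one inside $W$.
Its parent, if there is one, has length at least $w/2$.
So $|V_v|\geq w\min_j\pi_j/2$, while $\prod_te_{v_t}\leq\prod_t\pi_{v_t}^{-s}=|V_v|^{-s}$.
\end{proof}

All programs constructed below are fixed texts with hard-wired parameters.
They may refer to their own code, by Kleene's recursion theorem.
Each runs its subroutine through a bounded number of interpreter layers, at an absolute constant cost per step.
We fix an absolute integer $B\geq4$ so that running a learner of size at most $n/B$ in this way, even from inside a loader, uses at most half of the training time and half of the prediction time allowed at size $n$.
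Start-up costs are counted separately.
We set $C_0:=4B^4$.

\subsection{Proof of Lemma~\ref{lem:main}}

\paragraph{Choice of $\cD^*$.}
The distributions on $\bits^*\times\bits$ form a complete metric space under total variation distance.
For each $A$ and $n$, the map $\cD\mapsto G_{A,\cD}(n)$ is $(n+1)$-Lipschitz.
Given a learner $U$, a finite set $J$, and positive integers $(\lambda_j)_{j\in J}$ and $q$, let $E$ be the set of $\cD$ such that
\begin{align}
\label{eqn:closed}
\forall m\geq1,\ \forall j\in J:\quad
G_{U,\cD}(m)\leq\max_{\fl{m/\lambda_j}\leq m'\leq m}G_{I_j,\cD}(m')+qm^{-\beta}.
\end{align}
There are countably many such sets.
Each is closed, so its boundary is nowhere dense.
By the Baire category theorem, a comeager set of distributions avoids all these boundaries.
Let $\cD^*$ be one of them.

Now let $U$, $J$, $c_j$ and $s$ be as in the lemma, and put $\lambda_j:=\lceil\sqrt{c_j}\rceil$.
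For some $q$, the corresponding set $E$ contains $\cD^*$.
Since $\cD^*$ is not on its boundary, $E$ contains an open ball.

\paragraph{Parameters.}
Finitely supported distributions with dyadic masses are dense, so the ball contains one, $\cD_0$.
Choose a power of two $\mu\leq1/B$ such that $(1-2\mu)\cD_0+2\mu\cD'\in E$ for every $\cD'$.
Then $\cD^p\in E$ for all $\cD$ and $p$.
Let $b$ exceed the length of every input in the support of $\cD_0$, and pad the programs $P_{v,n}$ to length at least $b$.
The three components of $\cD^p$ then have disjoint sets of inputs.
With $\ell_0:=(1-2\mu)\cL_{\cD_0}(f_0)$, every predictor $f$ satisfies
\begin{align}
\label{eqn:split}
\cL_{\cD^p}(f)\geq\ell_0+\mu\,\cL_\cD\big(x\mapsto f(1^bx)\big).
\end{align}
Equality holds if $f(0p)=0$ and $f=f_0$ on the support of $\cD_0$.

Let $a_j:=B^2\lambda_j$, so that $a_j^2\leq C_0c_j$.
By \eqref{eqn:violate}, Fact~\ref{fact:tree} applies with costs $e_j=a_j^2$.
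Given a weighted list, let $W_1,W_2,\dots$ be consecutive intervals of lengths $w_1,w_2,\dots$, starting at $0$.
Mark $v$ with $A_i$ if $V_v\subseteq W_i$.
Let $R$ be the learner $R_v$ of Algorithm~\ref{alg:boot} at the root.

Fix $i$, and let $u$ be the word that Fact~\ref{fact:tree} gives for $W_i$.
It is marked with $A_i$.
Its proper prefixes are unmarked, since their intervals meet $W_i$ without lying inside it.
Define the integer
\[
\Lambda_i:=\mu^{-1}\prod_ta_{u_t},
\qquad\text{so that}\qquad
\Lambda_i^2\leq\mu^{-2}Q_0w_i^{-s}.
\]

\paragraph{Running times.}
Only the prefixes $v$ of $u$ enter the analysis.
To test whether such a $v$ is marked, $R_v$ scans the list for the interval that contains the left endpoint of $V_v$.
The scan stops by the $i$-th entry.
For the lists indexed by $z\in\bits^K$, it instead reads $z$ off the first $K$ bits of the endpoint, in time $\poly(K)$.
The code of $P_{v,n}$ consists of a description of the list and $\cO(1+|v|+\log n)$ further bits.

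Apart from running its subroutine, each of our programs only tests a mark, writes and parses code, and spends $\cO(n^{3/2})$ steps on its sample at size $n$.
It spends $\cO(1)$ additional steps per prediction.
These constants may depend on $U$ and the parameters, but not on $\cD$.
Choose $n_i$ so that all of this work fits in half of the time limits at sizes $n\geq n_i$, and so that $|P_{v,n}|^2\leq\fl{n/a_j}$ whenever $j\in J$ and $\fl{n/a_j}\geq n_i$.
This can be done within the polynomial bounds claimed in the lemma.

\paragraph{One level.}
Let $vj$ be a prefix of $u$, and suppose that $n':=\fl{n/a_j}\geq n_i$.
We claim that, for all $\cD$,
\begin{align}
\label{eqn:step}
G_{R_v,\cD}(n)\leq G_{R_{vj},\cD}(n')+Q_1(n')^{-\beta},
\end{align}
where $Q_1$ depends only on $\mu$, $q$ and $\beta$.

Let $p$ be the code of $P_{v,n}$ and let $m:=\fl{n/B}$.
Consider $I_j$ on $\cD^p$ at any size $m'$ with $\fl{m/\lambda_j}\leq m'\leq m$.
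Since $n'=\fl{\fl{m/\lambda_j}/B}$, we have $m'\geq Bn'$.
Except with probability $2e^{-\mu n'/8}$, the sample contains $0p$ and at least $\mu n'$ examples with prefix $1^b$.
On this event $I_j$ loads $p$, because $|p|\leq\sqrt{m'}$ and all other inputs that begin with $0$ are shorter.
It meets its time limits, because $n'\leq m'/B$.

This event depends only on which component each example came from.
Conditioned on it, the examples passed to $R_{vj}$ are i.i.d.\ from $\cD$, and $R_{vj}$ ignores the padding.
By the equality case of \eqref{eqn:split},
\[
G_{I_j,\cD^p}(m')\leq\ell_0+\mu\,G_{R_{vj},\cD}(n')+2e^{-\mu n'/8}.
\]
Since $\cD^p\in E$, Equation~\eqref{eqn:closed} gives
\[
G_{U,\cD^p}(m)\leq\ell_0+\mu\,G_{R_{vj},\cD}(n')+2e^{-\mu n'/8}+qm^{-\beta}.
\]
The number of examples that $R_v$ needs to spend is binomial with mean at most $\mu n/4$.
So $R_v$ gives up with probability at most $e^{-\mu n/3}$.
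Otherwise it behaves as it would with an unlimited supply of examples, in which case $U$ sees an i.i.d.\ sample from $\cD^p$.
By \eqref{eqn:split},
\[
G_{R_v,\cD}(n)\leq\mu^{-1}\big(G_{U,\cD^p}(m)-\ell_0\big)+e^{-\mu n/3}.
\]
As $n\geq m\geq n'$, the last two displays imply \eqref{eqn:step}.

\paragraph{All levels.}
Let $n\geq\Lambda_in_i$, and apply \eqref{eqn:step} along the path from the root to $u$.
The size at $u$ is $\fl{n/(\mu\Lambda_i)}\geq n/\Lambda_i\geq n_i$.
There $R_u$ runs $A_i$ at size $\fl{n/\Lambda_i}$.
The sizes grow by a factor of at least $2$ per level towards the root, so the error terms sum to at most $Q_1(1-2^{-\beta})^{-1}(n/\Lambda_i)^{-\beta}$.
This proves \eqref{eqn:boot}, with a constant $Q$ that does not depend on the list.
\qed

\subsection{Proof of Theorem~\ref{thm:exponent}}

\paragraph{The case $s=1$.}
This is Nakkiran's learner with Levin's time-sharing.
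Let $\lambda_i:=\lceil B'/\sqrt{w_i}\rceil$ for a large absolute constant $B'$.
At size $n$, spend $\sqrt n$ steps listing the learners $A_i$ together with $m_i:=\fl{n/\lambda_i}$, and discard those with $m_i=0$.
Run each $A_i$ at size $m_i$ on the first $m_i$ examples, and measure its error on the last $m_i$ examples.
Output the predictor that minimizes measured error plus $(\log n)/\sqrt{m_i}$, computed to precision $1/n$.
For large $n$, training takes $\cO(n^{3/2}+\sum_im_i^2)\leq n^2$ steps, and prediction takes $\cO(n/B')\leq n$ steps.

By Hoeffding's inequality, except with probability $2\sqrt n\,e^{-2\log^2n}$, every measured error is within $(\log n)/\sqrt{m_i}$ of the true one.
Each fixed $i$ is listed for all large $n$.
The expected loss is then at most $G_{A_i,\cD}(m_i)+\cO((\log n)/\sqrt{m_i})$.
So $A_i$ is matched with multiplier $\lambda_i^2=\cO(1/w_i)$.
In particular $1\leq c(m)\leq\cO(m)$, and $0\leq\sigma\leq1$.

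\paragraph{The exponent, and part 1.}
Call $s>0$ \emph{attained} if the hypothesis of Lemma~\ref{lem:main} holds for it.
If $s$ is attained, then the list $M_1,\dots,M_m$ with weights $1/m$ gives $c(m)\leq Qm^s$ for all $m$.
In particular $s\geq\sigma$.

Conversely, let $s>s'>\sigma$.
There are arbitrarily large $m$ with $c(m)<m^{s'}$.
For such $m$, some learner matches $I_1,\dots,I_{\fl{m/\kappa}}$ on $\cD^*$ with multiplier $m^{s'}$.
For large $m$ we have $\fl{m/\kappa}(C_0m^{s'})^{-1/s}>1$.
So every $s>\sigma$ is attained.
This proves $c(m)=m^{\sigma+o(1)}$, and Lemma~\ref{lem:main} gives part 1.

\paragraph{Part 2.}
Suppose that $\sum_{j\in J}(C_0c_j)^{-1/\sigma}>1$.
Then a finite subsum exceeds $1$, and it still does when $\sigma$ is replaced by a slightly smaller $s>0$.
This $s$ is attained, which is impossible.
So the inequality holds for every $C\geq C_0$.
If $M_1,\dots,M_m$ are all matched with multiplier $c$, it gives $c\geq\fl{m/\kappa}^\sigma/C_0$.
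Since also $c\geq1$, we may take $C:=2\kappa C_0$.

\paragraph{Part 3.}
We may assume that $s$ is rational.
Let $A_z$ ignore its sample and predict $h(z,x)$.
At all sizes above some $\poly(K,d)$, its loss is $\cL_\cD(h(z,\cdot))$.
Apply Lemma~\ref{lem:main} with weights $2^{-K}$, so that $\Lambda_z\leq\sqrt Q\,2^{sK/2}$ for all $z$.
Run $R$ at size $n=\lceil\sqrt Q\,2^{sK/2}\rceil\,n_0$, where $n_0=\poly(K,d,1/\epsilon)$ exceeds all the thresholds and satisfies $Qn_0^{-\beta}\leq\epsilon$.
Equation~\eqref{eqn:boot} gives the bound on the loss, and the time is $\cO(n^2)$.
\qed

\subsection{Proof of Theorem~\ref{thm:crypto}}

We need three standard tools. Matrices are over $\mathbb F_2$.

\begin{fact}
\label{fact:crypto}
Let $H$ be a uniformly random matrix with $a$ rows, independent of everything else.
\begin{enumerate}
\item \emph{(Leftover hash lemma; \citealp{hill}.)}
If $X$ has min-entropy at least $a+2\log(1/\zeta)$, then $(H,HX)$ is $\zeta$-close to uniform.
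\item \emph{(\citealp{gl}.)}
Let $Y$ and $z\in\bits^K$ be jointly distributed.
Suppose an algorithm distinguishes $(Y,H,Hz)$ from $(Y,H,\mathrm{uniform})$ with advantage $\zeta$.
Then $z$ can be computed from $Y$ with probability $1/\poly(K2^a/\zeta)$, using $\poly(K2^a/\zeta)$ steps and calls to that algorithm.
\item \emph{(\citealp{yao,hill,ggm}, at a polynomially larger security parameter.)}
If a $\gamma$-hard function exists for some $\gamma>0$, then there is a polynomial-time $F:\bits^{\ell}\times\bits^{2K}\to\bits$, with $\ell=\poly(K)$, such that the following holds.
Every oracle algorithm with time $2^{2K}$ and polynomial advice distinguishes $F(\xi,\cdot)$, for uniform $\xi$, from a random function with advantage $o(1)$.
\end{enumerate}
\end{fact}

\begin{lemma}[Hard Classes]
\label{lem:hard}
If a $\gamma$-hard function exists, then there is a polynomial-time $h(z,x)$ with the following property.
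Let $\gamma'<\gamma$, and consider any learning algorithm with polynomial advice that uses at most $2^{\gamma'K}$ examples and steps, counting both training and prediction.
For all large $K$, there are $z\in\bits^K$ and a distribution labelled by $h(z,\cdot)$ on which its expected loss exceeds $1/4$.
The inputs have length at most a fixed polynomial in $K$.
\end{lemma}

\begin{proof}
We encrypt the long key $\xi$ of $F$ under a $K$-bit key, and include the ciphertext in every input.
Encryption need not be efficient.
This lets us restrict the one-way function $\phi$ to a set on which it is nearly regular, and use the classical generator for regular functions \citep{hill}.

\emph{Stretching by one bit.}
Pad the outputs of $\phi$ on $\bits^K$ to a common length.
For some $e\in\{0,\dots,K\}$, the set
\[
S:=\{z\in\bits^K:2^e\leq|\phi^{-1}(\phi(z))|<2^{e+1}\}
\]
has at least $2^K/(K+1)$ elements.
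Let $\zeta:=1/(100\ell)$ and $\Delta:=\lceil2\log(1/\zeta)+\log(K+1)+1\rceil$.
Let $H=(H_1,H_2,H_3)$ be random matrices with
\[
k_1:=\max(0,K-e-\Delta),\qquad k_2:=\max(0,e-\Delta),\qquad k_3:=K+1-k_1-k_2
\]
rows.
Note that $1\leq k_3\leq2\Delta+1=\cO(\log K)$.
For $z$ uniform in $S$ and $y:=\phi(z)$, define
\[
\psi_H(z):=(H_1y,\ H_2z,\ H_3z)\in\bits^{K+1}.
\]
Call an algorithm \emph{fast} if it has polynomial advice and runs in time $2^{\gamma''K}$ for some $\gamma''<\gamma$.
We claim that, for large $K$, a fast algorithm distinguishes $(H,\psi_H(z))$ from $(H,\mathrm{uniform})$ with advantage at most $3\zeta$.

Given $y$, the seed $z$ is uniform on at least $2^e\geq2^{k_2}$ points.
So the collision probability of $(H_2,H_2z)$ is at most twice that of the uniform distribution.
By Cauchy--Schwarz, as in \citet{dodis}, an algorithm that inverts $y$ from $(y,H_2,H_2z)$ with probability $\rho$ still does so with probability $\rho^2/2$ when $H_2z$ is replaced by random bits.
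It thus inverts $\phi$ on a uniform input with probability $\rho^2/(2K+2)$.
So fast algorithms recover $z$ from $(y,H_2,H_2z)$ with probability $K^{-\omega(1)}$.

By Fact~\ref{fact:crypto}(2), we may replace $H_3z$ by random bits at a cost of $\zeta$.
By Fact~\ref{fact:crypto}(1), applied conditionally on $y$, we may then replace $H_2z$ at a cost of $\zeta$.
Finally, $y$ has min-entropy at least $K-e-1-\log(K+1)$, so we may replace $H_1y$ at a cost of $\zeta$.
This proves the claim.

\emph{Encrypting the key.}
Draw independent copies $(H^{(i)},z_i)$ of $(H,z)$ for $i=1,\dots,\ell$, and set $z_{\ell+1}:=0^K$.
For a uniform $\xi\in\bits^\ell$, let
\[
\Gamma:=\Big(H^{(i)},\ \psi_{H^{(i)}}(z_i)\oplus(z_{i+1},\xi_i)\Big)_{i=1}^{\ell}.
\]
From $z_1$ and $\Gamma$ we can recover $\xi=:\mathrm{Dec}(z_1,\Gamma)$ in polynomial time, one block after another.

Replace the pads $\psi_{H^{(i)}}(z_i)$ by random strings, in the order $i=1,\dots,\ell$.
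Once the earlier pads are random, $z_i$ affects the distribution only through its own pad.
So the claim applies to each replacement, with $\xi$ and the other blocks fixed as advice.
At the end, $\Gamma$ is independent of $\xi$.
Hence fast algorithms distinguish $(\xi,\Gamma)$ from a pair $(\xi,\Gamma')$ with $\Gamma'$ independent of $\xi$ with advantage at most $3\zeta\ell=0.03$.

\emph{The class.}
For $t\in\bits^{2K}$, let $h(z,(\Gamma,t)):=F(\mathrm{Dec}(z,\Gamma),t)$.
Given $(\xi,\Gamma)$, consider examples $((\Gamma,t),F(\xi,t))$ with $t$ uniform.
They are labelled by $h(z_1,\cdot)$.
Suppose that, for infinitely many $K$, the algorithm has expected loss at most $1/4$ on all these distributions.
Training it and testing it on one example is a fast computation from $(\xi,\Gamma)$.
So its average loss is at most $0.28$ when $\Gamma$ is replaced by $\Gamma'$.
By Fact~\ref{fact:crypto}(3), the loss is at most $0.28+o(1)$ when $F(\xi,\cdot)$ is then replaced by a random function.
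But the test point is new with probability at least $1-2^{-K}$, so that loss is at least $1/2-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crypto}]
If $\sigma<s<\gamma$, then Theorem~\ref{thm:exponent}(3) with $\epsilon=1/4$ contradicts Lemma~\ref{lem:hard}.
So $\sigma\geq\gamma$.

Now let $\gamma=1$, so that $\sigma=1$.
Parts 1 and 2 of Theorem~\ref{thm:exponent} give $c(m)=\Theta(m)$.
If (3) holds, then part 1 with weights $w_k=1/(Zc_k)$, for an integer $Z\geq\sum_k1/c_k$, gives (1).
Clearly (1) implies (2).
If (2) holds, then $I_j$ is matched on $\cD^*$ with multiplier $\cO(c_{\kappa j})$.
By part 2, $\sum_j1/c_{\kappa j}<\infty$.
Since $c_k$ is nondecreasing, (3) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transient}}

We use the recursion of Algorithm~\ref{alg:boot} again.
The Baire argument is not needed, since $N_U(k)$ does not depend on the distribution.
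However, the loader must now obey a power law at \emph{every} size.
We arrange this by diluting the data by a different amount at each level.

\paragraph{Parameters.}
Fix integers $\eta>g/\alpha$ and $\theta>4\eta/\gamma$, and let $\delta:=1/(3\theta)$.
Suppose that $N_U(k)<\exp(k^\delta)$ for infinitely many $k$.
For a large such $k$, let $K$ be the largest integer with $2\kappa K^\theta\leq k$.
Then $k^\delta=\cO(K^{1/3})$, so $N_U(k)\leq2^{\sqrt K}$.
Let $r$ be the power of two with $K^\theta\leq r<2K^\theta$.
The loaders $I_1,\dots,I_r$ are among $M_1,\dots,M_k$.

Take the complete $r$-ary tree of depth $d:=\lceil K/\log r\rceil$.
Label each leaf by the first $K$ bits of its path.
Let $H:=K^\eta$, and for $t=0,\dots,d$ let
\[
\nu_t:=2^{\lceil\sqrt K\rceil}H^{2t},
\qquad
\mu_t:=\text{the power of two in }\Big(\tfrac14(2B\nu_t)^{-\alpha},\ \tfrac12(2B\nu_t)^{-\alpha}\Big].
\]
These numbers are hard-wired, which takes $\poly(K)$ bits.

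\paragraph{The programs.}
Let $h$ be the class of Lemma~\ref{lem:hard}.
We define a learner $R_v$ for each node $v$.
At height $t$ and size $n$, it keeps only its first $\fl{\mu_tn}$ examples.
At a leaf with label $z$, it predicts $h(z,x)$.
At height $t+1$, it draws $\fl{n/H}$ examples from
\[
\cD^p:=(1-\mu_t)\,\delta_{(0p,\,0)}+\mu_t\,(1\cD),
\]
giving up if its own examples run out.
It then runs $U$ on them to get $f$, and returns $x\mapsto f(1x)$.

Here $p$ is the following program.
It always predicts $0$ on inputs that begin with $0$.
Given argument $j$ and $m$ examples, it collects those that begin with $1$ and removes that bit.
If $m\leq4^K$, it runs $R_{vj}$ on them at size $\fl{m/B}$, padding or giving up as in Algorithm~\ref{alg:boot}.
If $m>4^K$, it finds a hypothesis $h(z,\cdot)$ consistent with them by exhaustive search.
It uses the result to label inputs $1x$.
All these programs have length $\poly(K)$, which is far below $\sqrt{\nu_0}$.

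\paragraph{The induction.}
Let $\cD$ be labelled by $h(z,\cdot)$, with inputs of the length given by Lemma~\ref{lem:hard}.
Fix a leaf with label $z$.
We claim that, for large $K$, its ancestor $v$ at height $t$ satisfies
\begin{align}
\label{eqn:power}
G_{R_v,\cD}(n)\leq(\nu_t/n)^\alpha\qquad\text{for all }1\leq n\leq4^K.
\end{align}
This is trivial for $n\leq\nu_t$.
It holds at the leaf, which has loss $0$ for $n>\nu_0$.
Suppose it holds for the child $vj$ at height $t$.
We first check that $G_{I_j,\cD^p}(m)\leq m^{-\alpha}$ for every $m\geq1$.
\begin{itemize}
\item Let $m\leq2B\nu_t$.
Whether $I_j$ loads $p$, loads nothing, or runs out of time, it labels $0p$ correctly.
So its loss is at most $\mu_t\leq m^{-\alpha}$.
\item Let $2B\nu_t<m\leq4^K$.
Then $\mu_tm\geq\sqrt m/4$.
The probability that $I_j$ misses $p$ or has too few examples is at most $2e^{-\mu_tm/8}\leq m^{-\alpha}/2$.
Otherwise it runs $R_{vj}$ at size $\fl{m/B}\geq m/(2B)$, within its time limits.
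By \eqref{eqn:power}, this contributes at most $\mu_t(2B\nu_t/m)^\alpha\leq m^{-\alpha}/2$.
\item Let $m>4^K$.
The search takes $2^Km\,\poly(K)=o(m^2)$ steps.
The probability that some consistent hypothesis has loss above $\epsilon$ on $\cD^p$ is at most $2^Ke^{-\epsilon m}$.
The loader misses $p$ with probability at most $2^{-m}$.
So its expected loss is at most $(K+1)/m+2^{-m}\leq m^{-\alpha}$.
\end{itemize}
Therefore $G_{U,\cD^p}(m)\leq L(m)\,m^{-\alpha}$ for all $m\geq\nu_0\geq N_U(k)$.

Now let $\nu_{t+1}<n\leq4^K$, and let $m:=\fl{n/H}\geq n/(2H)\geq\nu_0$.
We have $L(m)\leq(2K+1)^g=o(H^\alpha)$.
In particular $R_v$ meets its time limits, despite the slowdown of $U$.
Since $\alpha<1/2$, the expected number of examples that it needs is
\[
\mu_tm\leq2H^{2\alpha-1}\mu_{t+1}n\leq\mu_{t+1}n/4.
\]
Also $\mu_{t+1}n=\Omega(\sqrt n)$, so it gives up with probability at most $e^{-\mu_{t+1}n/3}\leq n^{-\alpha}/2$.
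Hence
\[
G_{R_v,\cD}(n)
\leq\frac{L(m)\,m^{-\alpha}}{\mu_t}+\frac{n^{-\alpha}}2
\leq4L(m)\Big(\frac{4B}H\Big)^\alpha\Big(\frac{\nu_{t+1}}n\Big)^\alpha+\frac{n^{-\alpha}}2
\leq\Big(\frac{\nu_{t+1}}n\Big)^\alpha.
\]
The required lower bound on $K$ does not depend on $t$ or $\cD$.
This proves \eqref{eqn:power}.

\paragraph{The contradiction.}
Since $d\leq K/(\theta\log K)+1$, we have $\nu_d\leq2^{(2\eta/\theta+o(1))K}$.
Run the learner at the root at size $n=\lceil4^{1/\alpha}\nu_d\rceil\leq4^K$.
Its expected loss is at most $1/4$ on every $\cD$ as above.
Its running time is $\cO(n^2)\leq2^{(4\eta/\theta+o(1))K}$, and $4\eta/\theta<\gamma$.
This happens for infinitely many $K$, contradicting Lemma~\ref{lem:hard}.
\qed

\subsection{Proof of Theorem~\ref{thm:sat}}

Let $\varphi$ be a formula in $K$ variables with no tautological clauses.
For a string $p$, form $\varphi^p$ by appending the clause $(x_1\vee\neg x_1)$ for each $0$ in $p$ and the clause $(\neg x_1\vee x_1)$ for each $1$, in order.
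This does not change the satisfying assignments.
On input $\varphi^p$, the program $S_j$ recovers $\varphi$ and $p$, and runs $p$ on $(\varphi,j)$.
Let $C\geq2$ bound the cost per step of the interpreter layers used when $S_j$ runs a program that in turn runs $U$.

Suppose that $\sum_{j\in J}1/c_j>C$.
After passing to a finite subset of $J$, there is $s<1$ with $\sum_{j\in J}(Cc_j)^{-1/s}>1$.
Apply Fact~\ref{fact:tree} with costs $e_j=Cc_j$.
Mark a node $v$ with the assignment $z\in\bits^K$ if $V_v$ lies in the dyadic interval of length $2^{-K}$ with index $z$.
Define $P_v(\varphi,j)$ as follows.
If $vj$ is marked with $z$, it outputs $z$.
Otherwise it runs $U$ on $\varphi^{P_{vj}}$.

Suppose that $z$ satisfies $\varphi$, and let $u$ be the word that Fact~\ref{fact:tree} gives for its interval.
For each proper prefix $v$ of $u$, let $\tau_v:=\tm_U(\varphi^{P_v})$, and let $\tau_u:=0$.
These programs $P_v$ have length $\cO(K)$.
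If $vj$ is a prefix of $u$, then $\tm_{S_j}(\varphi^{P_v})\leq C\tau_{vj}+\poly(|\varphi|)$.
Therefore
\[
\tau_v\leq Cc_j\,\tau_{vj}+\poly(|\varphi|),
\]
where one polynomial serves for all $j$ because $J$ is finite.
The path has length $\cO(K)$, and the product of its costs is at most $Q_02^{sK}$.
So, with $v$ the root, $U$ finds a satisfying assignment of $\varphi^{P_v}$ within $2^{sK}\poly(|\varphi|)$ steps.
Running $U$ for that long and checking its output decides satisfiability, which contradicts SETH.
\qed

\end{document}
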